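\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\Gt}{\widetilde G}
\newcommand{\bt}{\mathbf t}
\newcommand{\Var}{\operatorname{Var}}

\title{Estimating spillovers from one mismeasured network:\\ link prediction is necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on spillovers usually rest on a single network survey, which omits some links and invents others at unknown rates. Existing corrections need those rates, further measurements, or a structured model of outcomes or links. We determine when these can be dispensed with. On networks of bounded degree, an ordinary randomized experiment reveals the rate at which links are missed, provided that a positive share of them can be predicted. When links carry spillovers of comparable size, this gives root-$N$ estimates with no functional form for outcomes. The converse holds for every model of network formation, so the critical miss rate for root-$N$ estimation equals the critical miss rate for link prediction. Without a network model, the answer depends on short cycles. If $\ell$ links lie on them, the minimax squared error has order $\min\{1,N/\ell^2\}$. Over tree-like networks, no design and no estimator is uniformly consistent.
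\end{abstract}

\section{Introduction}

Field experiments on deworming (Miguel and Kremer, 2004), insurance (Cai et al., 2015) and many other programs ask how treating one person affects her peers. The peers are known only through a survey or a proxy. Some channels of influence go unrecorded, and some recorded ties transmit nothing.

Hardy, Heath, Lee and McCormick (2019) formalize this problem. In their model each true link is missed with unknown probability $p$, and each non-link is reported with unknown probability $q$. The reports alone cannot reveal $p$, because the reported network could itself be the truth. Their idea is that experimental outcomes can supply what the survey lacks. They prove identification for a mixture of Gaussian linear regressions with a prespecified distribution of true degrees, and they exclude binary outcomes. It remains unclear whether the information comes from the experiment or from these modeling choices.

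We show that it can come from the experiment, and we characterize when it does. Suppose that $j$ is a reported friend of a friend of $i$, and set aside the report on the pair $ij$ itself. If $j$ influences $i$, then $j$'s treatment moves $i$'s outcome whether or not the link was recorded. If not, the pair contributes only noise. Among such pairs, the reported ones therefore carry a share $1-p$ of the total spillover. The argument works for any method of guessing links, and it does not require knowing how accurate the guesses are.

This leads to four results, each valid for directed and for undirected networks.
\begin{enumerate}
\item Any link predictor yields a closed-form estimator of $p$ and of the mean outcome under each exposure condition. Its error bound holds for a fixed network, unrestricted heterogeneous outcomes, and systematic false links (Theorem \ref{thm:est}).
\item If $\ell$ links lie on short cycles, the minimax squared error has order $\min\{1,N/\ell^2\}$ (Theorem \ref{thm:rate}). A positive share of links in triangles thus restores the parametric rate.
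\item Among networks that locally resemble a given one, there is a dichotomy. Either independent assignment attains the parametric rate, or no design is consistent (Theorem \ref{thm:tree}).
\item For every model of network formation, with arbitrary dependence among links and arbitrary covariates, root-$N$ estimation and link prediction break down at the same value of $p$ (Theorem \ref{thm:iff}).
\end{enumerate}
The last three results assume that the spillovers along different links share a sign and have comparable sizes.

Two lines of earlier work are relevant. The first corrects for mismeasured networks. Li, Sussman and Kolaczyk (2021) use the exposure model of Hardy et al. They need known error rates or, following Chang et al.\ (2022), three replicates of the network. Zhang (2020) obtains nonparametric identification from two network proxies. Lewbel et al.\ (2025) estimate both error rates in a linear model, using either two measures or the two unsymmetrized reports on each pair. Marray (2024) uses outside information on degrees. Hayes and Levin (2026) use low-rank structure, and Weinstein and Nevo (2025) model links, reports and outcomes jointly. Li, Wang and Li (2026) correct for randomly missing links when the sampling probability is known or can be estimated. We use one report per pair and no such side information. We know of no earlier necessary and sufficient condition for this problem.

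The second line supplies our tools. The weights in Section \ref{sec:bias} come from Hu et al.\ (2022), Li and Wager (2022) and Cortez-Rodriguez et al.\ (2023). Athey et al.\ (2018) use the treatments of friends of friends to test for spillovers beyond the measured network. Our estimator of $p$ is a capture-recapture ratio (Chandra Sekar and Deming, 1949) in which causal effects replace counts. We also borrow link prediction by short paths (Liben-Nowell and Kleinberg, 2007), the holding out of random pairs (Li, Levina and Zhu, 2020), and random lifts (Amit and Linial, 2002).

Section \ref{sec:model} sets up the model and Section \ref{sec:bias} computes the bias from missing links. Section \ref{sec:main} gives the main results, and Section \ref{sec:disc} discusses their limits. Proofs are in the appendices.

We close this section with notation. There are $N$ subjects, with treatments $\bt\in\{0,1\}^N$ and outcomes $y_i$. A \emph{dyad} is a pair of distinct subjects, ordered for directed networks and unordered otherwise. A network is a set of dyads, called its links. The true network is $G$ and the reported one is $\Gt$. The influencers of $i$ in these networks are $I_i$ and $\widetilde I_i$. Degrees, paths, distances and cycles ignore direction, and a reciprocated pair of directed links is a cycle of length two. The constants $D\ge2$, $\kappa\ge1$ and $\pi,r_0\in(0,1)$ introduced below are fixed. Positive constants $c$ and $C$ may depend on them and on other quantities held fixed in a statement, but never on $N$.

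\section{Spillovers on a mismeasured network}\label{sec:model}

\subsection{Outcomes and reports}

\begin{asm}[Local exposure]\label{a1}
Degrees in $G$ are at most $D$. Outcomes satisfy $y_i=m_i(\bt)+\varepsilon_i$, where $m_i$ takes values in $[-1,1]$ and depends only on $t_i$ and $(t_j)_{j\in I_i}$. Given $\Gt$ and $\bt$, the $\varepsilon_i$ are uncorrelated, with mean zero and variance at most one.
\end{asm}

This covers fixed potential outcomes ($\varepsilon_i=0$) and binary outcomes. The functions $m_i$ may be related to $G$ in any way.

\begin{asm}[Reporting]\label{a2}
Dyads are reported independently. Each link of $G$ is reported with unknown probability $r=1-p\ge r_0$. Each non-link $e$ is reported with unknown probability $q_e$, and $\sum_{e\ni i}q_e\le D$ for every $i$.
\end{asm}

Hardy et al.\ take $q_e$ constant. We also allow $q_e=1$, as for a friend who is always named but has no influence.

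A \emph{population} specifies $G$, the $m_i$, the law of the noise and the reporting probabilities. Except in Theorem \ref{thm:tree}(b), the $t_i$ are independent Bernoulli($\pi$) variables, independent of $\Gt$.

\subsection{Estimands}

Let $\mu(a,\alpha)$ be the average over $i$ of the expected value of $m_i$ when $t_i=a$ and all other subjects are treated independently with probability $\alpha\in[0,1]$. Hardy et al.\ consider four exposure conditions, determined by own treatment and by whether any influencer is treated. When every subject has an influencer, their four means are $\mu(a,\alpha)$ for $a,\alpha\in\{0,1\}$. Our upper bounds hold for all $(a,\alpha)$ at once. Our lower bounds concern the indirect effect
\[
\theta=\mu(0,1)-\mu(0,0).
\]

Put $z_j=(t_j-\pi)/\{\pi(1-\pi)\}$, so that $E[z_jf(t_j)]=f(1)-f(0)$. Let $V_e=y_iz_j$ for an ordered dyad $e=(j\to i)$, and $V_e=y_iz_j+y_jz_i$ for an unordered one. Then $\beta_e=E[V_e]$ is the average spillover along $e$, and it is zero if $e\notin G$. Let $\tau$ be the largest change in any $m_i$ caused by switching the treatment of one subject $j\ne i$.

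\begin{asm}[Comparable links]\label{a3}
For some unknown $\delta\ge0$ we have $\tau\le\kappa\delta$, and either $\beta_e\ge\delta$ for all $e\in G$ or $\beta_e\le-\delta$ for all $e\in G$.
\end{asm}

This prevents the predictable links from being the only ones that carry no effect. Spillovers may be arbitrarily small or absent. The assumption holds in the linear-in-treated-peers model. It also holds in the four-condition model when the individual indirect effects share a sign and have bounded ratios. Proposition \ref{prop:bias} and Theorem \ref{thm:est} do not use it.

\section{Characterizing the bias from missing links}\label{sec:bias}

Write $z_J=\prod_{j\in J}z_j$, and for $0\le k\le D$ define
\[
\widehat c_k(a)=\frac1N\sum_{i=1}^N y_i\,\frac{\mathbf 1[t_i=a]}{P(t_i=a)}\sum_{J\subseteq\widetilde I_i,\ |J|=k}z_J .
\]

\begin{prop}\label{prop:bias}
Under Assumptions \ref{a1} and \ref{a2}, $\mu(a,\alpha)=\sum_{k=0}^Dc_k(a)(\alpha-\pi)^k$ for coefficients with $|c_k(a)|\le C\tau$ when $k\ge1$. Moreover,
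\[
E[\widehat c_k(a)]=r^kc_k(a),\qquad \Var(\widehat c_k(a))\le C/N .
\]
\end{prop}
\begin{proof}See Appendix \ref{app:est}.\end{proof}

An analyst who trusts the survey therefore estimates $\mu(a,\pi+r(\alpha-\pi))$ in place of $\mu(a,\alpha)$. With these weights, false links add variance but no bias. For a candidate value $\rho$ of $r$, put
\begin{equation}\label{eq:mu}
\widehat\mu_\rho(a,\alpha)=\sum_{k=0}^D\widehat c_k(a)\Big(\frac{\alpha-\pi}{\rho}\Big)^k .
\end{equation}
This is unbiased when $\rho=r$. It remains to learn that one number.

\section{Learning the miss rate from the experiment}\label{sec:main}

\subsection{Estimation}

The procedure has three steps.
\begin{enumerate}
\item Place each dyad in a held-out set $M$, independently with probability $\eta$.
\item Form a list $S$ of dyads that are likely to be links. The list may be any function of $M$, the remaining reports $\Gt\setminus M$, fixed covariates and independent randomness.
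\item Compute
\[
A=\sum_{e\in S\cap M\cap\Gt}V_e,\qquad B=\sum_{e\in S\cap M}V_e .
\]
Let $\widehat r$ be the point of $[r_0,1]$ nearest to $A/B$, with $\widehat r=1$ if $B=0$. Report $\widehat\mu=\widehat\mu_{\widehat r}$.
\end{enumerate}
Its accuracy depends on $\Gamma=\sum_{e\in S\cap M}\beta_e$, the spillover carried by the held-out guesses.

\begin{thm}\label{thm:est}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and the degrees $s_i$ of $S$ satisfy $E\sum_is_i^2\le KN$ for some $K\ge1$. There is a random variable $W$ with $E[W^2]\le CK$ such that
\[
|\Gamma|\,|\widehat r-r|\le W\sqrt N,\qquad
\sup_{a,\alpha}|\widehat\mu(a,\alpha)-\mu(a,\alpha)|\le\frac W{\sqrt N}+C\tau|\widehat r-r| .
\]
\end{thm}
\begin{proof}See Appendix \ref{app:est}.\end{proof}

In particular, $p$ and all the exposure means are estimated at rate $N^{-1/2}$ whenever $|\Gamma|$ has order $N$.

The proof also gives a conservative confidence set that stays valid when the list is useless. Retain each $\rho\in[r_0,1]$ with $|A-\rho B|\le x\sqrt{CKN}$, and take the union of the intervals $\widehat\mu_\rho(a,\alpha)\pm x\sqrt{C/N}$. By Chebyshev's inequality, its coverage is at least $1-2/x^2$.

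\subsection{Identification through short cycles}

Fix $L\ge3$. The \emph{cycle estimator} takes $\eta=1/2$ and lists every dyad whose subjects are within distance $L-1$ in $\Gt\setminus M$. It uses no model of the network.

\begin{thm}\label{thm:rate}
Consider the populations that satisfy Assumptions \ref{a1}--\ref{a3} and have at least $\ell$ true links on cycles of $G$ of length at most $L$.
\begin{enumerate}
\item[(a)] In each of them, the cycle estimator satisfies
\[
E\sup_{a,\alpha}\{\widehat\mu(a,\alpha)-\mu(a,\alpha)\}^2\le C\min\{1,N/\ell^2\}.
\]
\item[(b)] If $N$ is large and $0\le\ell\le N/200$, every estimator has $E(\widehat\theta-\theta)^2\ge c\min\{1,N/\ell^2\}$ in one of them.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:rate}.\end{proof}

Uniform consistency is thus possible exactly when $\ell/\sqrt N\to\infty$, and the cycle estimator attains the best rate without knowing $\ell$.

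One might hope that some other local feature, such as regular degrees, could substitute for cycles. One might also hope to gain from a cleverer experiment. The next result rules out both.

Fix a radius $R\ge1$. The \emph{neighborhood} of a subject is the rooted subnetwork induced on the subjects within distance $R$ of her, up to isomorphism. The \emph{profile} of a network is the distribution of the neighborhood of a uniformly chosen subject. A \emph{design} is any randomized rule that chooses $\bt$ after seeing $\Gt$. This includes cluster and saturation designs.

\begin{thm}\label{thm:tree}
Fix any finite network $G^*$ with at least one link and degrees at most $D$. Let $\omega$ be the share of its subjects whose neighborhood contains a cycle. Fix $d\ge0$, and consider the populations that satisfy Assumptions \ref{a1}--\ref{a3} and whose profile is within total variation distance $d$ of that of $G^*$.
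\begin{enumerate}
\item[(a)] If $d<\omega$, the cycle estimator with $L=2R+1$ has mean squared error at most $C/N$ in all of them.
\item[(b)] If $d>\omega$ and $N$ is large, then for every design and every estimator, $E(\widehat\theta-\theta)^2\ge c$ in one of them.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:tree}.\end{proof}

When $\omega=0$, part (b) holds however small $d>0$ is. On tree-like networks, some further restriction, such as the parametric model of Hardy et al., is therefore indispensable.

\subsection{Identification in general network models}

Links can also be predicted from geography, from other covariates, or from global features of a network model. We now allow all of these.

A \emph{network model} is any sequence of joint laws for $G$ and observed covariates $X$. We require only that degrees be at most $D$ and that, for some $c_0>0$, $|G|\ge c_0N$ with probability tending to one. Fix a sequence $q\le D/(2N)$. The \emph{survey with miss rate $p$} draws $\Gt$ given $(G,X)$ by missing links with probability $p$ and reporting non-links with probability $q$, all independently.

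\begin{defn}
Links are \emph{predictable at $p$} if for every $\gamma>0$ there are a constant $K$ and lists $S(\Gt,X)$, with degrees at most $K$, such that
\[
P\big(|S\cap(G\setminus\Gt)|\ge N/K\big)\ge1-\gamma\quad\text{for all large }N .
\]
\end{defn}

In words, a bounded number of guesses per subject finds a positive share of the missed links.

For the estimation problem we give the analyst everything that could be learned from survey data, namely the exact law of $(\Gt,X)$. An \emph{explanation} of the survey is a joint distribution of a population and covariates that produces this law. Its populations must satisfy Assumptions \ref{a1}--\ref{a3}, with $q_e$ constant across dyads. Different explanations may have different true networks and error rates.

\begin{defn}
Spillovers are \emph{root-$N$ estimable at $p$} if for every $\gamma>0$ there are a constant $x$ and estimators $\widehat\theta$ such that, for all large $N$,
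\[
P\big(|\widehat\theta-\theta|>x/\sqrt N\big)\le\gamma
\]
under every explanation of the survey with miss rate $p$.
\end{defn}

\begin{thm}\label{thm:iff}
Take any network model and any $p\in(0,1-r_0]$.
\begin{enumerate}
\item[(a)] If links are predictable at some $p'\in(p,1)$, spillovers are root-$N$ estimable at $p$.
\item[(b)] If spillovers are root-$N$ estimable at $p$, links are predictable at $p$.
\end{enumerate}
Let $p_c$ be the supremum of the miss rates at which links are predictable, or zero if there are none. Then spillovers are root-$N$ estimable for $p<p_c$ and are not for $p>p_c$.
\end{thm}
\begin{proof}See Appendix \ref{app:iff}.\end{proof}

Part (a) calls the link predictor once, as a black box, so a fast predictor gives a fast estimator. Part (b) holds even if outcomes are known to be binary and linear in the numbers of treated peers and of all peers.

For example, $p_c=1$ if a fixed share of links lies in a known network of bounded degree, such as that of adjacent houses. In contrast, $p_c=0$ if the probability of each link, given $X$ and all other links, tends to zero uniformly. Every list of bounded degree then finds $o(N)$ missed links in expectation. This case includes sparse block models with a fixed number of blocks, conditioned on the degree bound.

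\section{Discussion}\label{sec:disc}

A network survey cannot measure its own completeness, but a survey combined with an experiment often can. The condition is that the missing links be predictable. A researcher can assess it before assigning treatment, by holding out some reports and trying to guess them.

Two assumptions shared with Hardy et al.\ matter for interpretation. First, all true links have the same miss rate. If links in triangles are better remembered, $\widehat r$ describes those links only. Second, influence travels one step. An effect transmitted through a common friend would be read as a missed link.

Our constants can grow exponentially in $D$ and $L$, and we have not optimized them. The boundary cases $d=\omega$ and $p=p_c$ are not settled. The lower bounds in Theorems \ref{thm:rate} and \ref{thm:iff} concern independent assignment, and we do not know whether they extend to all designs as Theorem \ref{thm:tree} does.

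\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amit, A. and Linial, N. (2002). Random graph coverings I. \emph{Combinatorica} 22.

Athey, S., Eckles, D. and Imbens, G. (2018). Exact $p$-values for network interference. \emph{JASA} 113.

Cai, J., de Janvry, A. and Sadoulet, E. (2015). Social networks and the decision to insure. \emph{AEJ: Applied Economics} 7.

Chandra Sekar, C. and Deming, W. E. (1949). On a method of estimating birth and death rates and the extent of registration. \emph{JASA} 44.

Chang, J., Kolaczyk, E. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. \emph{JASA} 117.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference} 11.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8.

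Hardy, M., Heath, R., Lee, W. and McCormick, T. (2019). Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. \emph{Biometrika} 109.

Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Lewbel, A., Qu, X. and Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

Li, B., Wang, T. and Li, S. (2026). Graph misspecification in network interference: robustness of the PC balancing estimator. arXiv:2612.17582.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics} 50.

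Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107.

Li, W., Sussman, D. and Kolaczyk, E. (2021). Causal inference under network interference with noise. arXiv:2105.04518.

Liben-Nowell, D. and Kleinberg, J. (2007). The link-prediction problem for social networks. \emph{JASIST} 58.

Marray, K. (2024). Estimating spillovers from sampled connections. arXiv:2410.17154.

Miguel, E. and Kremer, M. (2004). Worms: identifying impacts on education and health in the presence of treatment externalities. \emph{Econometrica} 72.

Weinstein, B. and Nevo, D. (2025). Bayesian estimation of causal effects using proxies of a latent interference network. arXiv:2505.08395.

Zhang, L. (2020). Spillovers of program benefits with missing network links. arXiv:2009.09614.

\endgroup

\appendix

\section{Proofs of Proposition \ref{prop:bias} and Theorem \ref{thm:est}}\label{app:est}

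We use the Efron--Stein inequality in the following form. If changing the $j$th of several independent inputs changes a function by at most $\Delta_j$, its variance is at most $\sum_j\Delta_j^2$.

\begin{lem}\label{lem:ball}
For fixed $h$ and $k$, the number of subjects within distance $h$ of $i$ in $G\cup\Gt$ has $k$th moment at most $C$.
\end{lem}
\begin{proof}
Dyads belong to $G\cup\Gt$ independently, and expected degrees are at most $2D$. Reveal the ball around $i$ one layer at a time. Given the current ball, the number of links from any one member to the outside is a sum of independent Bernoulli variables with total mean at most $2D$. Its $k$th moment is therefore bounded. By Minkowski's inequality, each layer multiplies the $k$th moment of the ball's size by at most a constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Fix $a$. For $J\not\ni i$ put $c_{i,J}=E[m_i(\bt)z_J\mid t_i=a]$. This is zero unless $J\subseteq I_i$. For nonempty $J$ it is an average of $|J|$-fold differences of $m_i$, so $|c_{i,J}|\le2^{|J|-1}\tau$. The likelihood ratio of Bernoulli($\alpha$) to Bernoulli($\pi$) is $1+(\alpha-\pi)z_j$. Expanding the product of these ratios over $j\in I_i$ gives the formula for $\mu$, with
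\[
c_k(a)=\frac1N\sum_i\sum_{J\subseteq I_i,\ |J|=k}c_{i,J}.
\]
Next,
\[
E[\widehat c_k(a)\mid\Gt]=\frac1N\sum_i\sum_{J\subseteq I_i,\ |J|=k}c_{i,J}\mathbf 1[J\subseteq\widetilde I_i].
\]
This has mean $r^kc_k(a)$. It depends only on the reports of the at most $DN$ true links, each of which changes it by at most $C/N$. Its variance is thus at most $C/N$.

Let $b_i$ be the size of the ball of radius two around $i$ in $G\cup\Gt$. Given $\Gt$, the $i$th summand of $N\widehat c_k(a)$ has variance at most $Cb_i^{2D}$. It is uncorrelated with the summands outside that ball, which involve disjoint sets of treatments. Bounding each remaining covariance by the average of the two variances gives
\[
\Var(\widehat c_k(a)\mid\Gt)\le CN^{-2}\sum_ib_i^{2D+1}.
\]
By Lemma \ref{lem:ball}, the expectation of this bound is at most $C/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Condition on $(\Gt,M,S)$, and take any weights $u_e\in[-1,1]$ that are determined by these and vanish outside $S$. We can write
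\[
\sum_eu_eV_e=\sum_i\{m_i(\bt)+\varepsilon_i\}\sum_ju_{ij}z_j ,
\]
where row $i$ and column $i$ of $(u_{ij})$ each have at most $s_i$ nonzero entries. The conditional mean is $\sum_eu_e\beta_e$. The part involving the $\varepsilon_i$ has variance at most $C\sum_is_i^2$. Switching $t_j$ changes the other part by at most $C(s_j+\sum_{i:j\in I_i}s_i)$. Since true degrees are at most $D$, Efron--Stein bounds its variance by $C\sum_is_i^2$ as well. Hence
\begin{equation}\label{eq:var}
E\Big[\Big\{\sum_eu_e(V_e-\beta_e)\Big\}^2\Big]\le CKN .
\end{equation}
In particular $E(B-\Gamma)^2\le CKN$.

Now take $u_e=\mathbf 1[e\in\Gt]-r$ for $e\in S\cap M$, and $u_e=0$ otherwise. Because $\beta_e=0$ outside $G$,
\[
A-rB=\sum_eu_e(V_e-\beta_e)+\sum_{e\in S\cap M\cap G}u_e\beta_e .
\]
The list does not use the held-out reports. Given $(M,S)$, the last sum therefore has at most $DN$ independent bounded terms with mean zero. Together with \eqref{eq:var}, this gives $E(A-rB)^2\le CKN$.

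Since $r\in[r_0,1]$, we have $|B||\widehat r-r|\le|A-rB|$. Since also $|\widehat r-r|\le1$,
\[
|\Gamma||\widehat r-r|\le|A-rB|+|B-\Gamma| .
\]
Finally, \eqref{eq:mu} gives
\[
\widehat\mu(a,\alpha)-\mu(a,\alpha)=\sum_{k=0}^D(\alpha-\pi)^k\left[\frac{\widehat c_k(a)-r^kc_k(a)}{\widehat r^{\,k}}+c_k(a)\Big\{\Big(\frac r{\widehat r}\Big)^k-1\Big\}\right].
\]
The second term in brackets is zero for $k=0$, and has size at most $C\tau|\widehat r-r|$ otherwise. Both claims follow with
\[
W=\frac{|A-rB|+|B-\Gamma|}{\sqrt N}+r_0^{-D}\sqrt N\sum_{a,k}|\widehat c_k(a)-r^kc_k(a)| . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection*{Upper bound}

By Lemma \ref{lem:ball}, Theorem \ref{thm:est} applies with $K\le C$. This already bounds the risk by $C$. If $\delta=0$, then $\tau=0$ and the risk is at most $C/N$, which suffices because $\ell\le DN$. Assume now that $\delta>0$ and $\ell\ge1$.

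Choose $\ell$ links, and for each a cycle of length at most $L$ through it. Let $\Xi$ count the chosen links that lie in $M$ while the rest of their cycle lies in $\Gt\setminus M$. Such links belong to $S\cap M$, so $|\Gamma|\ge\delta\Xi$ by Assumption \ref{a3}.

We have $E\Xi\ge\ell(r_0/2)^L$. The count depends on at most $L\ell$ links, each of which affects at most $C$ of its terms. Hence $\Var\Xi\le C\ell$ and $P(\Xi<E\Xi/2)\le C/\ell$. Outside this event $\tau|\widehat r-r|\le CW\sqrt N/\ell$, and on it $\tau|\widehat r-r|\le2$. The risk is at most $C(1/N+N/\ell^2+1/\ell)\le CN/\ell^2$.

\subsection*{A device for the lower bounds}

Each lower bound compares two distributions over populations, called scenarios I and II. Outcomes always take values $\pm1$ and are conditionally independent, so it is enough to specify their means. We use Le Cam's two-point argument in the following form.

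\begin{lem}\label{lem:two}
Let $\theta_*$ be a statistic. Suppose that, with probability $1-o(1)$, $\theta\ge\theta_*+\Delta$ in scenario I and $\theta\le\theta_*-\Delta$ in scenario II. If the two laws of the data are within total variation distance $1-\gamma$, then every estimator has $P(|\widehat\theta-\theta|\ge\Delta)\ge\gamma/2-o(1)$ in one of the scenarios.
\end{lem}
\begin{proof}
We have $P_{\rm I}(\widehat\theta\le\theta_*)+P_{\rm II}(\widehat\theta>\theta_*)\ge\gamma$. Outside a set of probability $o(1)$, each of these events forces an error of at least $\Delta$.
\end{proof}

If both scenarios lie in a class with probability $1-o(1)$, the same bound holds for some population in that class.

\subsection*{Lower bound}

\emph{Construction.} Put
\[
n=\lfloor N/3\rfloor,\qquad s=\max\{r_0,1/2\},\qquad \ell'=\max\{\ell,\sqrt N\},\qquad w=\frac{2\ell'}{3ns^3}.
\]
Then $w\le1/8$ for large $N$. Partition the first $3n$ subjects into triples uniformly at random. Independently, make each triple a triangle with probability $w$, and give it each of the other seven link patterns with probability $(1-w)/7$. Call the result $G$. In the directed case, links point from the lower label to the higher. Obtain $\Gt$ by keeping each link with probability $s$.

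In scenario I the true network is $G$ and $r=s$. In scenario II it is $\Gt$ and $r=1$. There are no false links. The number of links in triangles of $\Gt$ is three times a binomial variable and has mean $2\ell'\to\infty$. Both true networks thus have at least $\ell$ such links with probability $1-o(1)$.

Write $\xi_j=t_j-\pi$. For a number $\delta\le1/4$ chosen below, set
\[
m_i(\bt)=\delta\sum_{j\in I_i,\ j<i}\xi_j
\]
in each scenario. Assumptions \ref{a1}--\ref{a3} hold, and $|m_i|\le1/2$.

\emph{The divergence.} The pair $(\Gt,\bt)$ has the same law in both scenarios. The Kullback--Leibler divergence between $\pm1$ variables with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. Let $H=G\setminus\Gt$. By the chain rule, with expectations taken in scenario I,
\[
\mathrm{KL}(P_{\rm I},P_{\rm II})\le\frac43\delta^2\sum_iE\Big[\Big\{\sum_{j<i}\xi_j\,P(ji\in H\mid\Gt,\bt,y_1,\dots,y_{i-1})\Big\}^2\Big].
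\]
Let $G_{<i}$ be the set of links of $G$ among subjects $1,\dots,i-1$. By Jensen's inequality, adding $G_{<i}$ to the conditioning can only increase the $i$th term. Given $(\Gt,G_{<i})$, the variables $(\bt,y_1,\dots,y_{i-1})$ are independent of $G$. Also, $\bt$ is independent of $(\Gt,G_{<i})$. The $i$th term is therefore at most
\[
\pi(1-\pi)\sum_{j<i}E\big[P(ji\in H\mid\Gt,G_{<i})^2\big].
\]
For $e=ji$, apply Jensen's inequality again to replace $G_{<i}$ by $G\setminus\{e\}$. With $P_e=P(e\in G\mid G\setminus\{e\})$, Bayes' rule gives
\[
P(e\in H\mid\Gt,G\setminus\{e\})=\mathbf 1[e\notin\Gt]\,\frac{(1-s)P_e}{1-sP_e}\le P_e .
\]
Thus
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_{\rm I},P_{\rm II})\le\frac{\delta^2}3\sum_eE[P_e^2].
\end{equation}

\emph{Bounding the sum.} Let $\nu$ be the probability mass function of $G$. Its support is closed under deleting links, so
\[
\sum_eE[P_e^2]=\sum_e\sum_{g\not\ni e}\frac{\nu(g\cup e)^2}{\nu(g)+\nu(g\cup e)}\le E\sum_{e\notin G}\Big\{\frac{\nu(G\cup e)}{\nu(G)}\Big\}^2 .
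\]
At most $n$ dyads complete a triangle, and for these the ratio is $7w/(1-w)\le8w$. For any other dyad the ratio equals $\rho_e$, the probability given $G$ that $e$ lies inside a triple. These probabilities sum to at most $3n$.

If such a dyad has $\rho_e>0$, one of its subjects is isolated. Call the other one $i$. Among the first $3n$ subjects, the isolated ones other than $i$ are exchangeable given $G$, and at most two of them share a triple with $i$. If $Z$ triples are empty, there are at least $3Z-1$ such subjects. Hence $\rho_e\le2/(Z+1)$, which also holds trivially for $Z=0$. The variable $Z$ is binomial with $n$ trials and success probability at least $1/8$, so $E[1/(Z+1)]\le8/n$. Therefore
\[
\sum_eE[P_e^2]\le64nw^2+48\le C\ell'^2/N .
\]

Choose $\delta=c\sqrt N/\ell'$ with $c$ small. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance is at most $1/2$. The estimand is $\delta|G|/N$ in scenario I and $\delta|\Gt|/N$ in scenario II. With $\bar g=E|G|/N\ge1/4$, these equal $\delta\{\bar g+o_P(1)\}$ and $\delta\{s\bar g+o_P(1)\}$. Lemma \ref{lem:two} gives a risk of at least $c\delta^2$, which has order $\min\{1,N/\ell^2\}$. \qed

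\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}

\subsection*{Part (a)}

At least $(\omega-d)N$ neighborhoods contain a cycle. In each, a link outside a breadth-first spanning tree lies on a cycle of length at most $2R+1$. A link belongs to at most $D^{R+1}$ neighborhoods. Theorem \ref{thm:rate}(a) therefore applies with $\ell\ge(\omega-d)N/D^{R+1}$.

\subsection*{Part (b)}

\emph{The networks.} Let $G^*$ have $N_0$ subjects and $k$ links, and orient the links arbitrarily if they are undirected. Replace each subject of $G^*$ by a fixed block of $\lfloor N/N_0\rfloor$ subjects, leaving the remaining subjects isolated. For each link $e=(u\to v)$ of $G^*$, draw an independent uniform bijection $\sigma_e$ from block $v$ to block $u$. For $i$ in block $v$, call the dyad from $\sigma_e(i)$ to $i$ the \emph{slot} $(i,e)$. The network of all slots is a random lift of $G^*$, and its degrees are at most $D$.

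Choose $s\in[r_0,1)$ with $k(1-s^2)<d-\omega$. Independently declare each slot \emph{reported}, \emph{hidden} or \emph{absent}, with probabilities $s^2$, $s(1-s)$ and $1-s$. Let $\Gt$ be the set of reported slots. In scenario I, the true links are the reported and hidden slots, and $r=s$. In scenario II, they are the reported slots, and $r=1$. There are no false links.

Suppose the neighborhood of $u$ in $G^*$ is a tree. The slots among the corresponding blocks then form disjoint copies of that tree. Every subject in block $u$ thus has the same neighborhood as $u$, unless one of at most $k$ slots fails to be a true link. That happens with probability at most $k(1-s^2)$, and by Efron--Stein the number of affected subjects has variance $O(N)$. In both scenarios the profile is therefore within $d$ of that of $G^*$ with probability $1-o(1)$.

\emph{The outcomes.} Let $h=s/(1+s)$, the probability that an unreported slot is hidden. For each link $e$ of $G^*$, draw $\zeta_e$ independently and uniformly from $[-2k,2k]$. If slot $(i,e)$ is a true link, put $U_{ie}=t_{\sigma_e(i)}$. Otherwise put $U_{ie}=\zeta_e$ in scenario I and $U_{ie}=(1-h)\zeta_e$ in scenario II. Set
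\[
m_i(\bt)=\delta\sum_eU_{ie},\qquad\delta=\frac\lambda{2kD},\qquad\lambda=\frac1{16k},
\]
where the sum runs over the slots $(i,e)$. In each scenario the functions $m_i$ depend only on the true network and $\zeta$, and Assumptions \ref{a1}--\ref{a3} hold. The estimand converges in probability to $\delta sk/N_0$ in scenario I and to $\delta s^2k/N_0$ in scenario II.

We may generate the outcomes in two stages. Draw independent Bernoulli($\lambda$) variables $C_{ie}$, and then give $y_i\in\{-1,1\}$ the mean $(2kD)^{-1}\sum_eC_{ie}U_{ie}$.

\emph{The distance.} Under any design, $(\Gt,\bt)$ has the same law in both scenarios, and $\bt$ is independent of the unobserved variables given $\Gt$. Condition on $(\Gt,\bt)$. For $e=(u\to v)$, let $n_e$ be the number of unreported slots of type $e$. Their partners $\sigma_e(i)$ are a uniform arrangement of the $n_e$ subjects of block $u$ not used by reported slots of that type. Let $f_e\in[0,1]$ be the treated share of these subjects. Types with $n_e=0$ can be ignored.

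In scenario I, condition further on $\zeta$, the $C_{ie}$ and the statuses of the slots. The outcomes depend on the unobserved part of $\sigma_e$ only through the partners' treatments in hidden slots with $C_{ie}=1$. These treatments are $n'_e$ draws without replacement from an urn of $n_e$ zeros and ones, where $En'_e\le\lambda n_e$.

For an urn of $n$ balls in two colors, the laws of $n'$ draws with and without replacement are within total variation distance $4n'/n$ (Diaconis and Freedman, 1980, Theorem 4). Drawing with replacement for every $e$ thus changes the law of the outcomes by at most $4\lambda k=1/4$.

After this change the slots are independent given $\zeta$. The outcomes are then independent too, and each unreported slot of type $e$ contributes
\[
\delta\{hf_e+(1-h)\zeta_e\}=\delta(1-h)(\zeta_e+sf_e)
\]
to the mean. This is scenario II with each $\zeta_e$ shifted by at most one. The shifts change the law of $\zeta$ by at most $k/(4k)=1/4$.

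The two laws of the data are therefore within distance $1/2$. Lemma \ref{lem:two} applies with a fixed $\Delta>0$. \qed

\section{Proof of Theorem \ref{thm:iff}}\label{app:iff}

\subsection*{Part (a)}

We use the held-out set to simulate a survey with miss rate $p'$. Take $\eta=(p'-p)/(1-p-q)$, which converges to a number in $(0,1)$. Let $G^\circ$ agree with $\Gt$ outside $M$ and contain each dyad of $M$ independently with probability $q$. Under the given network model, $G^\circ$ contains each non-link with probability $q$ and each link with probability
\[
(1-\eta)(1-p)+\eta q=1-p' ,
\]
all independently. Given $\gamma$, there is thus a list $S=S(G^\circ,X)$, with degrees at most $K$, that contains at least $N/K$ links of $G\setminus G^\circ$ with probability at least $1-\gamma/3$. This list does not use the held-out reports.

Given $(G,X,G^\circ)$, the links of $G\setminus G^\circ$ lie in $M\cap\Gt$ independently, each with probability $\eta(1-p)(1-q)/p'$. This probability is bounded away from zero. Hence, for some constant $b>0$,
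\begin{equation}\label{eq:hits}
P\big(|S\cap M\cap\Gt|\ge2bN\big)\ge1-\gamma/3-o(1).
\end{equation}
The event involves only $(\Gt,X)$ and the analyst's own randomization. So \eqref{eq:hits} holds under every explanation.

In any explanation, Assumption \ref{a2} bounds the constant false reporting probability by $D/(N-1-D)$. The expected number of non-links in $S\cap M\cap\Gt$ is then at most $CK$. Uniformly over explanations, it follows that $|S\cap M\cap G|\ge bN$ with probability at least $1-\gamma/3-o(1)$. On that event $|\Gamma|\ge\delta bN$ by Assumption \ref{a3}.

Apply Theorem \ref{thm:est} conditionally on the population and $X$, using $\sum_is_i^2\le K^2N$. On the same event,
\[
\sup_{a,\alpha}|\widehat\mu(a,\alpha)-\mu(a,\alpha)|\le(1+C\kappa/b)\frac W{\sqrt N},\qquad E[W^2]\le CK^2 .
\]
Markov's inequality completes the proof, with $\widehat\theta=\widehat\mu(0,1)-\widehat\mu(0,0)$.

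\subsection*{Part (b)}

Suppose links are not predictable at $p$, and let $\gamma>0$ be a level at which the definition fails.

\emph{Two posterior draws share few missed links.} Put $H=G\setminus\Gt$ and $Q_e=P(e\in H\mid\Gt,X)$. Since $\sum_{e\ni i}Q_e\le D$, the list $S_K=\{e:Q_e\ge D/K\}$ has degrees at most $K$. For each $K$, the event
\[
\mathcal E=\{|S_K\cap H|<N/K\}
\]
therefore has probability greater than $\gamma$ for infinitely many $N$. From now on we work along a subsequence of $N$ on which $K\to\infty$ and $P(\mathcal E)>\gamma$.

Primes will denote a second, conditionally independent draw of the unobserved variables given $(\Gt,X)$. Splitting $H$ according to membership in $S_K$ gives
\begin{equation}\label{eq:overlap}
E\big[\mathbf 1_{\mathcal E}|H\cap H'|\big]=E\Big[\mathbf 1_{\mathcal E}\sum_{e\in H}Q_e\Big]\le\frac NK+\frac DK\cdot DN=o(N).
\end{equation}

\emph{Two explanations.} Generate the survey as $\Gt=G_-\cup F$. Here $G_-$ keeps each link of $G$ independently with probability $1-p/(1-q)$, and $F$ independently contains each dyad with probability $q$. In scenario I the true network is $G$ and the error rates are $(p,q)$. In scenario II the true network is $G_-$ and the error rates are $(0,q)$.

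For a network $U$, let $(U\xi)_i$ be the sum of $\xi_j=t_j-\pi$ over the influencers of $i$ in $U$. Fix $x>0$ and put $\delta=x/\sqrt N$. In each scenario let $m_i=\delta(U\xi)_i$, where $U$ is the true network. For large $N$, both scenarios are explanations. The estimand is $\iota\delta|U|/N$, where $\iota=1$ for directed networks and $\iota=2$ for undirected ones.

\emph{The estimands are separated.} Let $Z$ be $|\Gt|$ minus $q$ times the number of dyads. Both $Z$ and $|G_-|$ equal $(1-p)|G|+O_P(\sqrt N)$. Define the statistic
\[
\theta_*=\frac{\iota\delta(1-p/2)Z}{(1-p)N}.
\]
Because $|G|\ge c_0N$ with probability $1-o(1)$, the separation condition of Lemma \ref{lem:two} holds with $\Delta=\delta pc_0/3$.

\emph{The laws of the data overlap.} We use a truncated second moment argument, as in Ingster and Suslina (2003). Let $P_0$ be the law under which $(\Gt,X,\bt)$ is as above and the outcomes are independent fair signs. Restrict the two scenarios to the event $\mathcal E$. The resulting measures on the data have densities
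\[
L_{\rm I}=E\Big[\mathbf 1_{\mathcal E}\prod_i\{1+\delta y_i(G\xi)_i\}\,\Big|\,\Gt,X\Big],\qquad
L_{\rm II}=E\Big[\mathbf 1_{\mathcal E}\prod_i\{1+\delta y_i(G_-\xi)_i\}\,\Big|\,\Gt,X\Big]
\]
with respect to $P_0$, where the expectations average over $(G,G_-)$ only. Both measures have mass $P(\mathcal E)>\gamma$.

For networks $U,U'$ with degrees at most $D$, define
\[
\phi(U,U')=E_{\bt}\prod_i\{1+\delta^2(U\xi)_i(U'\xi)_i\}.
\]
Expanding the square and averaging over the signs gives
\begin{equation}\label{eq:l2}
E_0(L_{\rm I}-L_{\rm II})^2=E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\{\phi(G,G')-\phi(G,G'_-)-\phi(G_-,G')+\phi(G_-,G'_-)\}\big].
\end{equation}

The sum $\sum_i(U\xi)_i(U'\xi)_i$ has absolute value at most $D^2N$ and mean $\iota\pi(1-\pi)|U\cap U'|$. Its variance is $O(N)$ by Efron--Stein. The logarithm of the product in $\phi$ equals $\delta^2$ times this sum, plus $O(N\delta^4)=O(1/N)$. Hence, uniformly in $U$ and $U'$,
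\[
\phi(U,U')=\exp\{x^2\iota\pi(1-\pi)|U\cap U'|/N\}+O(N^{-1/2}),
\]
where constants may now depend on $x$.

All four intersections in \eqref{eq:l2} contain $G_-\cap G'_-$ and are contained in $G\cap G'$. Consider a dyad that lies in $G\cap G'$ but not in $G_-\cap G'_-$. If it is unreported, it belongs to $H\cap H'$. If it is reported, it belongs to $G\cap F$ or to $G'\cap F'$. Since $E|G\cap F|\le qDN=O(1)$, \eqref{eq:overlap} gives
\[
E_0(L_{\rm I}-L_{\rm II})^2\le\frac CN\Big(E\big[\mathbf 1_{\mathcal E}|H\cap H'|\big]+2E|G\cap F|\Big)+O(N^{-1/2})\longrightarrow0 .
\]
Thus $E_0\min\{L_{\rm I},L_{\rm II}\}\ge\gamma-o(1)$, and the two unrestricted laws of the data are within total variation distance $1-\gamma+o(1)$.

By Lemma \ref{lem:two}, every estimator errs by at least $xpc_0/(3\sqrt N)$ with probability at least $\gamma/2-o(1)$ under one of the two explanations. Since $x$ was arbitrary, root-$N$ estimability fails at level $\gamma/3$. \qed

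\end{document}
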